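# THE FACTORIAL LIMITS OF CONSTRAINT PROMOTION

Claude

*Autonomous unpublished manuscript*

Abstract — An error-driven ranking algorithm for Optimality Theory (OT) responds to an error by demoting $\ell$ constraints by 1 and promoting $w$ constraints by some amount $p$. Magri (2012) identified $p=\ell/w$ as the *calibration threshold*, where the good behavior of these algorithms ends. This paper asks what that boundary looks like for a given number $n$ of constraints. It gives a necessary and sufficient condition for convergence with $n$ constraints, valid for a broad class of re-ranking rules. In particular, a constant promotion amount $p$ converges exactly when $p(n-3)<1$. The amount $\lambda\ell/w$ converges exactly when $\lambda<\lambda_n$, where $\lambda_n-1$ is asymptotic to $1/((e-1)(n-2)!)$. At the threshold itself, the worst-case number of errors is shown to be asymptotic to $\frac{e-1}{4}\,n!$, about 43% of the number of rankings.

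## 1. Introduction

1.1. **Promotion and the calibration threshold.** An *error-driven ranking algorithm* (EDRA) for OT (Prince and Smolensky 2004) stores a numerical ranking value for each of $n$ constraints. When these values fail on a piece of data, it revises them as in (1).

(1) a. Each of the $\ell$ undominated loser-preferring constraints goes down by 1.

  b. Each of the $w$ winner-preferring constraints goes up by $p$.

For $p=0$, the analysis of Tesar and Smolensky (1998) bounds the number of errors by $n(n-1)/2$. The choice $p=1$ gives the minimal version of Boersma's (1997, 1998) *Gradual Learning Algorithm* (GLA). Pater (2008) found consistent data with five constraints on which the GLA diverges. Magri (2012) placed the divide at $p=\ell/w$. He proved a cubic error bound for $p=\ell/(w+1)$, and he proved that the *threshold rule* $p=\ell/w$ still converges.

The rest of this picture is based on examples. Inefficiency at the threshold is inferred from linear programs solved for $n\le 15$. Divergence above the threshold is inferred from Pater's case. Magri (2013) analyzes the threshold rule through the Perceptron, which yields error bounds that depend on the data. Later work studies how calibrated rules cope with noise and variation (Magri 2016; Magri and Storme 2020).

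A learner works with one fixed constraint set. It is therefore natural to ask exactly how much promotion is safe with $n$ constraints, and how long learning can take at the threshold. Neither quantity seems to have been determined.

1.2. **Summary of the main results.** Section 2 fixes the setting. Section 3 introduces a weighted sum of the ranking values that counts the errors of the threshold rule. It yields a data set on which that rule makes at least $(n-2)!$ errors, however the data are ordered.

Section 4 shows that convergence with $n$ constraints is equivalent to the feasibility of an explicit system of linear inequalities in $n-2$ unknowns. When the system is infeasible, there are $n-1$ consistent data that the learner cannot learn in any order. For $p=\lambda\ell/w$, convergence holds exactly when $\lambda<\lambda_n$, where $1/\lambda_n$ is the largest eigenvalue of an explicit matrix and

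$$\lambda_4=\sqrt2,\qquad \lambda_5\approx1.086,\qquad \lambda_6\approx1.019,\qquad \lambda_n=1+\frac{1+o(1)}{(e-1)\,(n-2)!}.\tag{2}$$

Section 5 considers the largest number $E(n)$ of errors that the threshold rule can make on consistent data, starting from equal ranking values. The result is

$$E(n)=\Big(\frac{e-1}{4}+o(1)\Big)\,n!.\tag{3}$$

The longer proofs are collected in the Appendix.

1.3. **Implications for the choice of the promotion amount.** Magri (2012, §7.3) shows that an EDRA never returns to a ranking vector it has abandoned. By (3), this property offers little protection. A learner that simply tries the rankings one after another makes fewer than $n!$ errors, and in the worst case the threshold rule beats it only by a constant factor.

By (2), the calibration threshold is the limit of the true breakpoints, but differs from each of them. Simulations with few constraints can therefore mislead. Exceeding the threshold by 40% never prevents convergence with four constraints. Exceeding it by 0.002% can prevent convergence with ten.

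## 2. Error-driven ranking algorithms

This Section recalls the setting of Magri (2012) and delimits the rules to be studied.

2.1. **Basic description.** An *elementary ranking condition* (ERC; Prince 2002) marks each constraint as winner-preferring (W), loser-preferring (L), or even. ERCs without an L cause no errors and are ignored. An ERC matrix is *consistent* if there is a ranking that, in every row, places some winner-preferrer above all loser-preferrers.

Let $N=n-1$. We number the constraints from the bottom up, so that the input matrix is consistent with $C_N\gg\dots\gg C_1\gg C_0$. The current ranking vector is $\boldsymbol\theta=(\theta_0,\dots,\theta_N)$.

A loser-preferrer is *undominated* if no winner-preferrer has a strictly larger ranking value. An ERC causes an error, and triggers the update (1), exactly when it has an undominated loser-preferrer. A *run* is a sequence of updates triggered by rows of the input matrix, in any order. Runs start from the null vector unless stated otherwise. A rule *converges with $n$ constraints* if every run on every consistent matrix with $n$ columns is finite.

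For a given update, let $L$ and $W$ be the index sets of the demoted constraints and of the winner-preferrers. These sets are disjoint and nonempty, and before the update

$$\max W>\max L,\qquad \theta_l\ge\theta_k\quad\text{for all }l\in L,\ k\in W.\tag{4}$$

We call $\max W$ the *level* of the update.

2.2. **Regular re-ranking rules.** Let the promotion amount be a function $p(\ell,w)\ge0$, and write $q_w=p(1,w)$. The rule is *regular* if

$$q_1\ge q_2\ge q_3\ge\cdots\qquad\text{and}\qquad p(\ell,w)\le \ell\,q_w.\tag{5}$$

Constant amounts are regular. So are $\lambda\ell/w$ and $\ell/(w+\delta)$ for $\lambda,\delta\ge 0$.

2.3. **Tesar and Smolensky's invariant.** By (4), $C_N$ is never demoted, and $C_k$ is demoted only while its value is at least that of some $C_r$ with $r>k$. Downward induction on $k$ gives the following known bound (Tesar and Smolensky 1998; Magri 2012, Fact 2).

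FACT 1. *In any run from any initial vector, $\theta_k\ge\min_j\theta_j^{\rm init}-(N-k)$ for every $k$.* ■

## 3. A weighted sum of the ranking values counts the errors

This Section concerns the threshold rule. Under this rule, the ranking values always add up to zero.

3.1. **The fully aggravated Pater matrix.** Pater's matrix has one useless W to the right of each L, and Magri's aggravated version has two. We fill all the available positions. For $1\le m\le N$, let $\mathbf a_m$ be the ERC with an L for $C_{m-1}$ and a W for each of $C_m,C_{m-2},\dots,C_0$. For $n=5$ this gives (6).

$$\begin{array}{c|ccccc} &C_4&C_3&C_2&C_1&C_0\\\hline \mathbf a_4&\rm W&\rm L&\rm W&\rm W&\rm W\\ \mathbf a_3&&\rm W&\rm L&\rm W&\rm W\\ \mathbf a_2&&&\rm W&\rm L&\rm W\\ \mathbf a_1&&&&\rm W&\rm L\end{array}\tag{6}$$

3.2. **The weights.** Put $h_0=0$ and

$$D_k=k!\sum_{i=1}^k\frac1{i!},\qquad h_k=D_1+\dots+D_k,\qquad \Phi=\sum_{k=0}^Nh_k\theta_k.\tag{7}$$

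Both $D_k$ and $h_k$ equal $(e-1)k!+O((k-1)!)$. The recurrence $D_k=kD_{k-1}+1$ gives $D_k=k+\sum_{i<k}iD_i$.

Suppose that $l\notin W$ and $\max W>l$. The quantity $h_k-h_l-1$ is negative for $k<l$, and it is at least $D_{l+1}-1\ge0$ for $k>l$. Since $\sum_{k<l}(h_l-h_k)=\sum_{i\le l}iD_i$, we get

$$\sum_{k\in W}(h_k-h_l-1)\ \ge\ (D_{l+1}-1)-\sum_{k<l}(h_l-h_k+1)\ =\ 0.\tag{8}$$

Thus the mean $\bar h_W$ of the weights over $W$ is at least $h_l+1$, with equality for the ERC $\mathbf a_{l+1}$. An update changes $\Phi$ by $\sum_{l\in L}(\bar h_W-h_l)$. This proves the following.

FACT 2. *Every update by the threshold rule raises $\Phi$ by at least 1. An update triggered by some $\mathbf a_m$ raises it by exactly 1.* ■

A vector consistent with $\mathbf a_1,\dots,\mathbf a_N$ has $\theta_N>\dots>\theta_0$. Its values add up to zero, so all the sums $\sum_{k\ge m}\theta_k$ with $m\ge1$ are positive. Hence $\Phi=\sum_{m\ge1}D_m\sum_{k\ge m}\theta_k\ge D_N\theta_N$. In a run on this matrix, $\theta_N$ is a multiple of $1/N$. So at convergence $\Phi\ge D_N/N\ge(N-1)!$.

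FACT 3. *On the matrix $\mathbf a_1,\dots,\mathbf a_N$, the threshold rule makes at least $(n-2)!$ errors before converging, whatever the order of the data.* ■

3.3. **The ranking values stay small.** With one demotion per update, the threshold rule resembles the greedy rule for the carpool problem of Fagin and Williams (1983). The balances in that problem are known to be $O(n)$ (Ajtai et al. 1998; Coppersmith et al. 2011). We adapt the idea, used there, of bounding all subset sums at once.

Write $\theta(S)=\sum_{k\in S}\theta_k$ and $F(s)=s(n-s)$. We claim that $\theta(S)\le F(|S|)$ for every $S$ at all times. This holds initially. Assume that it holds before an update, and let $s=|S|$ and $b=|L\setminus S|$. The update raises $\theta(S)$ by at most $\ell-|L\cap S|=b$. It can raise it only if there is some $k\in S\cap W$. In that case, (4) and the hypothesis for $S\cup L$ and $S\setminus\{k\}$ give

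$$\theta(S)+b\theta_k\le F(s+b),\qquad \theta(S)-\theta_k\le F(s-1).$$

Add $b$ times the second inequality to the first. Since $F(s+b)+bF(s-1)=(b+1)(F(s)-b)$, we obtain $\theta(S)\le F(s)-b$ before the update. This proves the claim. Singletons and their complements now give the following.

FACT 4. *Under the threshold rule, $|\theta_k|\le N$ for every $k$ at all times.* ■

3.4. **Summary.** The number of errors made so far is at most $\Phi$, and Fact 4 gives

$$\Phi=(e-1)\,N!\,\theta_N+O(N!).\tag{9}$$

In particular, all runs of the threshold rule are finite, and $(n-2)!\le E(n)=O(n!)$.

## 4. Convergence with $n$ constraints has an exact criterion

Subsections 4.1 and 4.2 develop the criterion for an arbitrary regular rule. Subsections 4.3–4.5 apply it. Throughout this Section, $n\ge3$ and $m=n-2$.

4.1. **Damping.** Informally, divergence occurs when a group of low constraints regains through promotion all that it loses through demotion. The following condition excludes this for the $m$ lowest constraints.

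Call a pair $(l,W)$ *admissible* if $0\le l<m$, $W\subseteq\{0,\dots,m\}\setminus\{l\}$, and $\max W>l$. Call the rule *damped* if there are weights $g_0,\dots,g_{m-1}>0$ such that, with $g_m=0$,

$$q_{|W|}\sum_{k\in W}g_k<g_l\qquad\text{for every admissible pair }(l,W).\tag{10}$$

4.2. **Damping is necessary and sufficient.** Assume that the rule is not damped. For $g$ in the probability simplex of $\mathbb R^m$, let $(Pg)_l$ be the maximum of the left side of (10) over the admissible $W$.

We follow the classical fixed-point proof of the Perron–Frobenius theorem. For $\varepsilon>0$, apply Brouwer's theorem to the map that sends $g$ to the normalization of $Pg+\varepsilon\mathbf 1$. This gives a positive $g$ and a number $r$ with $Pg+\varepsilon\mathbf1=rg$. If $r\le1$, then (10) would hold. Hence $Pg+\varepsilon\mathbf1\ge g$. Letting $\varepsilon\to0$ along a subsequence, we find a $g$ in the simplex with $Pg\ge g$.

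Now build a matrix with rows $0,\dots,m$. Row $l$ has $C_l$ as its only loser-preferrer. For $l<m$, its winner-preferrers form a set $W$ that attains $(Pg)_l$. In row $m$, all the other constraints are winner-preferring. This matrix is consistent. Consider

$$\Psi=\sum_{k<m}g_k\theta_k-\theta_N.\tag{11}$$

Row $l<m$ changes $\Psi$ by $(Pg)_l-g_l\ge0$, and row $m$ leaves it unchanged. So $\Psi\ge0$ at all times. Therefore the largest ranking value is always attained by some $C_l$ with $l\le m$, and row $l$ then causes an error. As in Magri's (2012, §5.3) account of Pater's example, no consistent vector is within reach.

We have proved the second half of Theorem 1. The first half is proved in Appendix A.1.

THEOREM 1. *If a regular rule is damped, then every run on every consistent matrix with $n$ constraints is finite, from any initial vector. If it is not damped, there is a consistent matrix with $n$ constraints and $n-1$ rows on which no run from the null vector ever reaches a consistent ranking vector.* ■

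4.3. **Constant promotion amounts.** Let $p$ be constant. If $p(m-1)<1$, equal weights satisfy (10). Conversely, take $W=\{0,\dots,m\}\setminus\{l\}$ in (10) and sum over $l<m$. This gives $p(m-1)<1$. So the rule converges with $n$ constraints if and only if $p(n-3)<1$.

In particular, the minimal GLA converges with three constraints and fails with four. On the matrix $\mathbf a_1,\mathbf a_2,\mathbf a_3$ it preserves the identity $\theta_0+\theta_1=2\theta_3$, which no consistent vector satisfies.

4.4. **Multiples of the calibration threshold.** Let $p=\lambda\ell/w$ and $n\ge4$. Define the $m\times m$ matrix $Q$ by

$$(Qg)_l=\frac{g_0+\dots+g_{l-1}+g_{l+1}}{l+1}\qquad(0\le l<m,\ \ g_m=0).\tag{12}$$

It is nonnegative and irreducible. So its spectral radius $\rho$ is an eigenvalue with a positive right eigenvector $g$ and a positive left eigenvector $\pi$. Normalize $\pi$ to have sum 1.

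Let $t_l=h_m-h_l$. The equality case of (8) says that $Qt=t-\mathbf1$. Hence $(1-\rho)\,\pi\cdot t=1$. Since $D_m\le t_l\le h_m$ for $l<m$, we get $1/h_m\le1-\rho\le1/D_m$.

If the rule is damped with weights $g'$, then $\lambda Qg'<g'$ entrywise. Multiplying by $\pi$ gives $\lambda\rho<1$.

For the converse, note that $\rho g_l$ is the mean of $g_0,\dots,g_{l-1},g_{l+1}$. If $g_0\ge\dots\ge g_l$, the first $l$ of these numbers exceed that mean, so $g_{l+1}\le\rho g_l$. By induction, $g$ is decreasing, and $g_k-\rho g_l$ is positive for $k<l$ and nonpositive for $k>l$. Among the admissible sets $W$, the sum $\sum_{k\in W}(g_k-\rho g_l)$ is therefore largest for $\{0,\dots,l-1,l+1\}$, where it vanishes. So the left side of (10) is at most $\lambda\rho g_l$, and $\lambda\rho<1$ implies damping.

THEOREM 2. *For $n\ge4$, the rule $p=\lambda\ell/w$ converges with $n$ constraints if and only if $\lambda<\lambda_n$, where $1/\lambda_n$ is the spectral radius of $Q$. Moreover,*

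$$\frac1{h_{n-2}-1}\ \le\ \lambda_n-1\ \le\ \frac1{D_{n-2}-1}.\qquad■$$

The asymptotic formula in (2) follows. For $n=4,5,6$, the number $\rho$ is the largest root of $2\rho^2-1$, of $6\rho^3-4\rho-1$, and of $24\rho^3-18\rho-5$ respectively. For $n=10$, the Theorem gives $\lambda_{10}-1\le1/69280$.

4.5. **Rules that converge for every $n$.** If $q_w\le1/w$ for all $w$, then the weights $t_l=h_m-h_l$ satisfy (10), by (8). If $q_2=0$, then the weights $(q_1+1)^{-l}$ satisfy it.

Suppose instead that $q_2>0$ and that $\lambda=wq_w>1$ for some $w$. Assume (10) with $m>w$. If $w=1$, then

$$g_0>q_1g_1>\dots>q_1^{m-1}g_{m-1}>q_1^{m-1}q_2\,g_0,$$

which is impossible for large $m$.

If $w\ge2$, let $x=\min(g_0,\dots,g_w)$. For $l<w$, the set $W=\{0,\dots,w\}\setminus\{l\}$ gives $g_l>\lambda x$. Hence $x=g_w$. For $w\le l<m$, the set $W=\{0,\dots,w-2,l+1\}$ then gives $\lambda x-g_l<(\lambda x-g_{l+1})/w$. Chaining these inequalities yields $\lambda-1<\lambda w^{w-m}$, which is again impossible for large $m$.

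THEOREM 3. *A regular rule converges for every $n\ge3$ if and only if either $q_w\le1/w$ for all $w$, or $q_2=0$.* ■

4.6. **Summary.** For each fixed $n$, some promotion beyond the calibration threshold is safe. When $n$ is unrestricted, the threshold cannot be exceeded for even one value of $w$. The only exceptions are the rules that promote only when there is a single winner-preferrer.

## 5. At the threshold, the errors number a constant fraction of the rankings

We return to the threshold rule. By (9), a long run must raise $\theta_N$ as far as possible while using mostly updates that raise $\Phi$ by only 1.

5.1. **Leads.** Define the *lead* of $C_j$ as $y_j=\sum_{k<j}(\theta_j-\theta_k)$, so that $y_0=0$. Let $\mu_j$ be the mean of $\theta_0,\dots,\theta_j$. For $j\ge1$, direct computation gives

$$y_j-y_{j-1}=j(\theta_j-\theta_{j-1}),\qquad \theta_j=\mu_{j-1}+\frac{y_j}{j}=\mu_j+\frac{y_j}{j+1},\qquad \mu_j-\mu_{j-1}=\frac{y_j}{j(j+1)}.\tag{13}$$

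Since $y_N=n\theta_N$, equation (9) becomes

$$\Phi=(e-1)\,n!\,\frac{y_N}{n^2}+O(N!).\tag{14}$$

5.2. **The idea of the analysis.** The following heuristic explains the constant. An update by $\mathbf a_m$ requires $y_{m-1}\ge y_m$. It advances $y_m$ by about 1 and sets $y_{m-1}$ back by about $m$. The leads thus turn like the wheels of an odometer. At a typical moment, $y_{m-1}$ is halfway through its recovery, about $m/2$ behind $y_m$. The lowest leads are small, so this regime can last only while $y_N$ is below $\sum_m m/2\approx n^2/4$.

Two things need proof. Appendix A.2 shows that, on any matrix, only a negligible number of updates occur after that point. Appendices A.3 and A.4 show that the point can be reached with a negligible number of updates by other ERCs. Together they establish Theorem 4.

THEOREM 4. *The largest number of errors that the threshold rule can make on a consistent matrix with $n$ constraints, starting from the null vector, is $\big(\frac{e-1}{4}+o(1)\big)\,n!$. The lower bound holds on a matrix with fewer than $2n$ rows, each with a single* L. ■

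5.3. **Summary.** In the worst case, raising the top constraint by one unit costs about $(e-1)(n-1)!$ errors. That cost can be sustained for about $n/4$ units.

## 6. Conclusion

For regular rules, convergence with a given number of constraints is decided by the linear system (10). The calibration threshold lies factorially close to the true breakpoint, and learning at the threshold takes factorially many errors in the worst case.

These results concern deterministic EDRAs and arbitrary consistent matrices. Theorem 4 also allows the worst order of presentation. If the data are presented in the best order, the number of errors on the hardest matrix lies between $(n-2)!$ and $E(n)$. Its exact order remains open.

## Appendix

A.1. **Why damped rules converge.** Let $m=n-2$ and $U=\{0,\dots,m\}$, so that $L\subseteq U$ in every update. Fix weights that satisfy (10) and add up to 1. Let $\gamma=\min_{k<m}g_k$. Let $c$ bound the change of any ranking value in a single update.

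For a nonempty proper subset $S=\{k_0<\dots<k_{s-1}\}$ of $U$, define the weighted average

$$A_S=\frac{\sum_{i<s}g_i\theta_{k_i}}{\sum_{i<s}g_i}.$$

FACT 5. *There is a $\kappa>0$ such that, for every $S$, each update with $L\subseteq S$ lowers $A_S$ by at least $\kappa$.* ■

*Proof.* Let $W'=\{j:k_j\in W\}$, with the element $m$ added if $W\not\subseteq S$. Then $|W'|\le w$. By (4), the pair $(i,W')$ is admissible for each $k_i\in L$. So (5) and (10) give $q_w\sum_{j\in W'}g_j<g_i$. Summing over $L$ and using $p\le\ell q_w$ shows that $A_S$ strictly decreases. There are only finitely many triples $(S,L,W)$, so a uniform $\kappa$ exists. □

Let $K_1=0$ and $K_{s+1}=(K_s+c)(1+1/\gamma)+1$. Put

$$M=\max_{k\in U}\theta_k,\qquad V=\max_S\,(A_S+K_{|S|}).$$

Singletons are among the sets $S$, so $M\le V\le M+K_m$.

FACT 6. *Just before any update that raises $V$, every $k\in U$ satisfies $\theta_k\ge M-(K_m+c)/\gamma$.* ■

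*Proof.* Let $S$, of size $s$, attain the maximum after the update. Then the update raises $A_S$. All quantities below are evaluated before the update.

We have $A_S+K_s\ge V-c\ge M-c$. Every weight in $A_S$ is at least $\gamma$, so every $k\in S$ satisfies $\theta_k\ge M-(K_s+c)/\gamma$.

Since $A_S$ rises, $W$ meets $S$. By Fact 5, there is also some $l\in L\setminus S$. By (4), the same lower bound then holds for $\theta_l$. If $S'=S\cup\{l\}$ were a proper subset of $U$, we would get

$$V\ge A_{S'}+K_{s+1}>M+K_s+c\ge A_S+K_s+c\ge V.$$

Hence $S'=U$. □

Now suppose that some run is infinite, and consider the quantity $\Psi=A_{\{0,\dots,m-1\}}-\theta_N$ of (11).

An update with $N\notin W$ has $L\subseteq\{0,\dots,m-1\}$, and so lowers $\Psi$ by at least $\kappa$. An update with $N\in W$ never raises $\Psi$, and it lowers $\Psi$ by at least $\gamma$ unless $L=\{m\}$. An update with $L=\{m\}$ requires $\theta_m-\theta_N\ge0$ and lowers this difference by at least 1. So such updates cannot continue forever without interruption. Therefore $\Psi\to-\infty$.

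Let $V^*$ be the largest value of $V$ so far. In what follows, $O(1)$ denotes quantities bounded independently of time. The constraint $C_N$ is promoted only while $\theta_N\le M\le V^*$. Hence $\theta_N\le V^*+O(1)$ at all times.

Just before an update that raises $V^*$, we have $V\ge V^*-c$. By Fact 6, all the values $\theta_k$ with $k\in U$ are then at least $V^*-O(1)$. So $\Psi\ge-O(1)$ at those times. Since $\Psi\to-\infty$, there are only finitely many of them.

Thus $V^*$ is bounded, and $\theta_N$ is bounded above. By Fact 1, $\Psi$ is then bounded below. This contradiction completes the proof of Theorem 1.

A.2. **The upper bound in Theorem 4.** Here and in A.4 we count updates with exponential weights, in the manner of a Chernoff bound. Put $\eta=N^{-3/2}$, and note that $\cosh(\eta N/2)\le e^{1/(8N)}$.

A.2.1. *A rough count for each level.* Consider how an update of level $r$ acts on $y_m=m\theta_m-\sum_{k<m}\theta_k$. If $r\le m$, it preserves $\sum_{k\le m}\theta_k$. If $r>m$, it raises $\sum_{k<m}\theta_k$ by at most $|L\cap\{m,\dots,r-1\}|$. This gives (15).

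(15) a. If $r<m$, then $y_m$ is unchanged.

  b. If $r=m$, then $y_m$ rises by $(m+1)\ell/w\ge1$.

  c. If $r>m$, then $y_m$ falls by at most $r$ when $m\in L$, and by at most $r-m-1$ when $m\notin L$.

Let $T_m$ be the number of updates of level $m$ in a run. Fact 4 gives $|y_m|\le2mN$. Hence $T_m\le4N^2+\sum_{r>m}rT_r$. By downward induction,

$$T_m\le B_m,\qquad\text{where } B_m=4N^2\,\frac{n!}{(m+1)!}.\tag{16}$$

A.2.2. *Early and late updates.* Fix $0<\delta<1/2$. The implied constants below may depend on $\delta$. Put

$$m_0=\lceil\delta N\rceil,\qquad a_{m_0}=2m_0N,\qquad a_{m+1}=a_m+\tfrac{m+1}2.$$

Call an update *late* if $y_N\ge a_N+N^{7/4}$ just before it, and *early* otherwise. Since $y_N$ never falls, the late updates form a final segment of the run. By Fact 2 and (14), the number of early updates is at most

$$(e-1)\big(\tfrac14+2\delta+o(1)\big)\,n!.\tag{17}$$

It remains to show that there are $o(n!)$ late updates.

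A.2.3. *Late updates of level at least $m_0$.* For $m_0\le m\le N$, let $\phi_m(y)=\min\{1,e^{-\eta(y-a_m)}\}$, and let $G_m$ be an antiderivative of $\phi_m$. Let $X_m$ be the sum of $\phi_m(y_m)$ over the late updates of level $m$. Leads are always evaluated just before the update.

Over the late segment, the net change of $G_m(y_m)$ is at most $4N^2$. By (15), the individual updates change it as follows.

- An update of level $m$ raises it by at least $\phi_m(y_m+1)\ge e^{-\eta}\phi_m(y_m)$.

- An update of level $m+1$ can lower it only if $m\in L$. Then $y_m\ge y_{m+1}$, by (4) and (13). So the loss is at most $\int_0^{m+1}\phi_m(y_{m+1}-u)\,du$. This integral is at most $m+1$. It is also at most $(m+1)\cosh(\eta N/2)\,e^{-\eta(y_{m+1}-a_{m+1})}$. Hence the loss is at most $(m+1)e^{1/(8N)}\phi_{m+1}(y_{m+1})$.

- An update of level $m+2$ lowers it by at most 1 if $m\notin L$. If $m\in L$, then $\theta_m\ge\theta_{m+2}$, and so $y_{m+2}\le y_m+2N$. The loss is then at most $N\phi_m(y_{m+2}-3N)\le Ne^{3\eta N}\phi_{m+2}(y_{m+2})$.

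- An update of higher level lowers it by at most $N$.

Adding these contributions, and reading terms with an index above $N$ as zero, we get

$$e^{-\eta}X_m\le4N^2+(m+1)e^{1/(8N)}X_{m+1}+Ne^{3\eta N}X_{m+2}+T_{m+2}+N\sum_{r\ge m+3}T_r.$$

Put $x_m=X_m/B_m$. Using (16), $B_m=(m+2)B_{m+1}$, and $m\ge\delta N$, we obtain, for $m_0\le m<N$,

$$x_m\le\big(1+O(N^{-1})\big)\max(x_{m+1},x_{m+2})+O(N^{-2})+O\big((m+1)!/n!\big).$$

Over all these $m$, the multiplicative factors have a bounded product, and the additive terms sum to $O(1/N)$. Also, $x_N\le e^{-N^{1/4}}$ by the definition of lateness. Therefore $x_{m_0}=O(1/N)$.

We always have $y_{m_0}\le a_{m_0}$, so $X_{m_0}$ is exactly the number of late updates of level $m_0$. The higher levels contribute $O(B_{m_0}/N)$ updates, by (16). So the number $R$ of late updates of level at least $m_0$ satisfies

$$R=O(B_{m_0}/N)=O(n!/m_0!).$$

A.2.4. *Late updates of level below $m_0$.* Let

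$$\Phi'=\sum_{k<m_0}h_k(\theta_k-\mu_{m_0-1}),\qquad H=\sum_{k<m_0}h_k=O((m_0-1)!).$$

Then $|\Phi'|\le2NH$. An update of level below $m_0$ preserves $\mu_{m_0-1}$, so it raises $\Phi'$ by at least 1, by Fact 2. Any other update lowers each $\theta_k$ by at most 1 and raises $\mu_{m_0-1}$ by at most $N/m_0$. It therefore lowers $\Phi'$ by $O(H)$.

So there are $O(H(N+R))=O(n!/N)$ late updates of level below $m_0$. Since $\delta$ was arbitrary, (17) gives the upper bound.

A.3. **Construction of a long run.** Let $K=12$ and let $N$ be large. For $K\le m\le N$, let $\mathbf b_m$ be the ERC with an L for $C_{m-1}$ and a W for each of $C_m$ and $C_0$. The input matrix consists of all the $\mathbf a_m$ and all the $\mathbf b_m$. It is consistent.

Call an update by $\mathbf a_m$ a *step*, and an update by $\mathbf b_m$ a *jump*. Put $s_j=1+1/j$ and $d_j=j+j/(j+1)$. The updates change the leads as in (18), and in no other way.

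(18) a. A step of level $m$ raises $y_m$ by $s_m$ and lowers $y_{m-1}$ by $d_{m-1}$.

  b. A jump of level $m$ raises $y_m$ by $(m+1)/2$, lowers $y_{m-1}$ by $m-\frac12$, and lowers each of $y_1,\dots,y_{m-2}$ by $\frac12$.

In particular, $y_1$ is always a multiple of $\frac12$.

Say that $C_j$ is *on top* if $\theta_j\ge\theta_k$ for all $k<j$. This depends only on $y_1,\dots,y_j$, and it implies $y_j\ge0$. A step of level $m$ is possible exactly when $C_{m-1}$ is on top and $y_m\le y_{m-1}$. A jump of level $m$ is possible exactly when $\theta_{m-1}\ge\theta_0$ and $y_m\le y_{m-1}$.

A.3.1. *Caps and floors.* To keep the run from converging too soon, we hold the leads under the following *caps*:

$$c_0=0,\quad c_1=\tfrac32,\quad c_j=s_j\ \ (2\le j<K),\quad c_K=0,\quad c_j=c_{j-1}+\tfrac j2-2\ \ (j>K).\tag{19}$$

Thus $c_N=N^2/4-O(N)$. Level $j$ is *calm* if $y_j\le c_j$.

The *floors* are $f_K=-s_K$ and $f_j=0$ for $j\ne K$. A step of level $j$ taken from $y_j<f_j$ leaves level $j$ calm. For $j=1$ this uses the fact that $y_1<0$ implies $y_1\le-\frac12$.

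We also have

$$\tfrac45j+s_j\le c_j+d_j\qquad(j\ge1).\tag{20}$$

For $j\ne1,K$, this follows from $s_j\le c_j$. The two remaining cases are checked directly.

Every vector is called *$0$-ready*. For $m\ge1$, a vector is *$m$-ready* if $C_m$ is on top and one of the following holds:

(i) all levels below $m$ are calm;

(ii) the vector is $(m-1)$-ready and $y_m\le\frac45m$.

This property also depends only on $y_1,\dots,y_m$.

FACT 7. *Suppose that the vector is $(m-1)$-ready and that $y_m\le y_{m-1}\le c_{m-1}+d_{m-1}$. Then one step of level $m$, followed by suitable steps of lower levels, makes all levels below $m$ calm.* ■

*Proof.* We use induction on $m$. Let $j=m-1$. The step of level $m$ is possible. It makes level $j$ calm and leaves the lower leads unchanged. If $j=0$, or if $j$-readiness holds by (i), we are done.

Otherwise $j\ge2$, the vector is $(j-1)$-ready, and $y_{j-1}\le y_j\le\frac45j$ before the step. After the step,

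$$y_j\le\tfrac45j-d_j<0\le y_{j-1}\le\tfrac45 j\le c_{j-1}+d_{j-1},$$

where the last inequality follows from (20). The induction hypothesis now makes all levels below $j$ calm. It leaves $y_j\le\frac45j-d_j+s_j$, which is at most $c_j$ by (20). □

FACT 8. *Suppose that all levels below $m$ are calm and that $y_m\le c_m+d_m$. Then suitable steps of level at most $m$ lead to an $m$-ready vector that still satisfies $y_m\le c_m+d_m$.* ■

*Proof.* We use induction on $m$, the case $m=0$ being trivial. If $C_m$ is on top, we are done by (i). Otherwise we perform one of the following three rounds. Each round either finishes the proof, or makes at least one update and restores the hypotheses. Runs are finite by Subsection 3.4, so repeating the rounds eventually finishes the proof.

*Round 1: some $j<m$ has $y_j<f_j$.* Use the induction hypothesis to make the vector $(j-1)$-ready. Then $y_j<0\le y_{j-1}$, so Fact 7 applies at level $j$. Afterwards, all levels up to $j$ are calm and the higher leads are unchanged.

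If Round 1 does not apply, choose $i<m$ such that $\theta_i$ is the largest of $\theta_0,\dots,\theta_m$.

*Round 2: $i\ge K$.* A step of level $i+1$ is possible. It lowers $y_i$ and leaves $y_{i+1}\le c_i+2\le c_{i+1}$.

*Round 3: $i<K$.* The caps and (13) give $\theta_m\le\theta_i\le\mu_i+\frac34$. The floors and (13) give $\mu_{m-1}\ge\mu_i-1/K^2$. Hence $y_m=m(\theta_m-\mu_{m-1})\le\frac45m$. Use the induction hypothesis to make the vector $(m-1)$-ready, which does not change $y_m$. If now $y_m\ge y_{m-1}$, then $C_m$ is on top and we are done by (ii). Otherwise apply Fact 7 at level $m$. This makes the lower levels calm and leaves $y_m\le\frac45m+s_m\le c_m+d_m$. □

FACT 9. *Suppose that all levels below $m-1$ are calm, that $y_{m-1}\le c_{m-1}+m/2$, and that $y_m\le\max(0,y_{m-1})$.*

*a. One step of level $m$, together with steps of lower levels, can make all levels below $m$ calm.*

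*b. If $m\ge K$ and $y_m>c_m-2$, the same holds with a jump in place of the step of level $m$.* ■

*Proof.* Steps of level below $m$ neither change $y_m$ nor lower $y_{m-1}$. Also $y_{m-1}\le c_{m-1}+d_{m-1}$, because $y_0=0$ and $m/2\le d_{m-1}$ for $m\ge2$. So (a) follows from Fact 8 at level $m-1$ and then Fact 7 at level $m$.

For (b), as long as some $j<m$ has $y_j<f_j$, apply (a) at level $j$. This preserves the hypotheses, and it ends because runs are finite. If $m=K$, we then have $y_{m-1}\ge0$, and so $y_{m-1}\ge y_m$. If $m>K$, then $y_m>c_m-2\ge m/2-4>0$, and again $y_{m-1}\ge y_m$. By (13),

$$\theta_{m-1}-\theta_0=\frac{y_{m-1}}{m-1}+\sum_{j=1}^{m-2}\frac{y_j}{j(j+1)}.$$

Only the term $j=K$ can be negative, and it is at least $-1/K^2$. When it is present, the first term exceeds $(m/2-4)/(m-1)>1/K^2$. So the jump is possible. By (18b), it leaves all levels below $m$ calm. □

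A.3.2. *The run.* For $m\ge K$, the procedure $\mathrm{Raise}(m)$ is defined in (21). It is called only when all levels up to $m$ are calm.

(21) a. While $y_m>\max(0,y_{m-1})$, call $\mathrm{Raise}(m-1)$.

  b. If $y_m+s_m\le c_m$, apply Fact 9a at level $m$. Otherwise apply Fact 9b.

We check by induction on $m$ that the procedure is well defined, makes exactly one update of level $m$, and leaves all lower levels calm.

For $m=K$, the loop is empty because $y_K\le0$. Let $m>K$. An inner call that makes a step of level $m-1$ leaves all levels up to $m-1$ calm, so the loop can continue. An inner call that makes a jump of level $m-1$ leaves

$$y_m\le c_m=c_{m-1}-2+\tfrac m2<y_{m-1}\le c_{m-1}+\tfrac m2,$$

so the loop stops. In either case, the hypotheses of Fact 9 hold when the loop ends.

The run starts from the null vector, at which all levels are calm. It calls $\mathrm{Raise}(N)$ repeatedly while $y_N<c_N-N^{7/4}$. These calls make no jumps of level $N$, so each of them leaves all levels calm. At the end, $y_N=(\frac14-o(1))n^2$. By (14),

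$$\Phi=\Big(\frac{e-1}4-o(1)\Big)\,n!.\tag{22}$$

A.4. **Why the jumps are negligible.** Each step raises $\Phi$ by exactly 1. A jump of level $m$ raises it by at most $h_m$. Let $J_m$ be the number of jumps of level $m$. In view of (22), it suffices to show that $\sum_mJ_mh_m=o(n!)$.

The *label* of a call of $\mathrm{Raise}(m)$ is the value $y$ of $y_m$ when the call begins. Its *weight* is $e^{\eta(y-c_m)}\le1$. Its *children* are the calls it makes in (21a). Their labels are smaller than $y$ and at least 1 apart. Let $Z_m$ be the total weight of the calls of $\mathrm{Raise}(m)$, and put $Z_{N+1}=0$. There are at most $N^2$ calls of $\mathrm{Raise}(N)$, so $Z_N\le N^2e^{-N^{1/4}}$.

A call of $\mathrm{Raise}(m+1)$ has at most one child that makes a jump of level $m$. If it has one, its own label exceeds $c_m-2=c_{m+1}-(m+1)/2$. Its weight is then at least $\frac12$. Hence

$$J_m\le2Z_{m+1}.\tag{23}$$

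Now let $m>K$. The difference $y_m-y_{m-1}=m(\theta_m-\theta_{m-1})$ starts at zero. Only updates of level $m$ can raise it, since no other update demotes $C_{m-1}$, and any other update that promotes $C_m$ also promotes $C_{m-1}$. By (18), this difference is at most $m+1$ after a step of level $m$, and at most $3m/2$ after a jump of level $m$.

So the children of a call of $\mathrm{Raise}(m)$ with label $y$ have labels in $[y-m-1,y)$, unless the latest update of level $m$ was a jump. That exception applies to at most $J_m$ calls. Each of them has at most $m/2$ children with labels outside this interval.

The children of a single call that have labels in $[y-m-1,y)$ have total weight at most

$$\sum_{u=0}^me^{\eta(y-u-c_{m-1})}\le e^{\eta(y-c_m)}\sum_{u=0}^me^{\eta(m/2-u)}\le e^{\eta(y-c_m)}(m+1)e^{1/(8N)}.$$

Since $(m+1)e^{1/(8N)}\le m+2$, summing over the calls and using (23) gives

$$Z_{m-1}\le(m+2)Z_m+mZ_{m+1}.$$

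By downward induction, $Z_m\le Z_N\,(N+3)!/(m+3)!$. Therefore

$$\sum_mJ_mh_m\le2Z_N\,(N+3)!\sum_m\frac{h_m}{(m+4)!}=O\big(N^4e^{-N^{1/4}}\,n!\big)=o(n!).$$

By (22), the run contains $\big(\frac{e-1}4-o(1)\big)\,n!$ steps. This completes the proof of Theorem 4.
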